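# Reduction of semidefinite programs with $S_n$-symmetry in time polynomial in the reduced size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program that is invariant under a group acting on its index set $Z$ can be reduced to a program in $d$ variables, where $d$ is the number of orbits on $Z\times Z$. We show that for every action of the symmetric group $S_n$, given by its point stabilizers, the reduction can be carried out in time polynomial in $n$ and $d$, however large $Z$ is. The algorithm is deterministic and exact. It finds the orbits, the regular $*$-representation, and a complete block-diagonalization over the rationals. The same holds, over a fixed number field, for all actions of $\Gamma_1\wr S_{n_1}\times\cdots\times\Gamma_r\wr S_{n_r}$, where the finite groups $\Gamma_1,\ldots,\Gamma_r$ are fixed.

The proof shows that, up to an index polynomial in $n$ and $d$, every stabilizer comes from a colouring and a matching. We also compute the regular $*$-representation, in time polynomial in $n$ and $d$, for an arbitrary group of coordinate permutations acting on all words of length $n$. The exponents that we obtain are large.

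## 1. Introduction

This paper starts from the method of de Klerk, Pasechnik, and Schrijver [11] for reducing symmetric semidefinite programs. Their application, to Zarankiewicz's conjecture, has been overtaken by an announced proof of that conjecture [16]. We are concerned with the method itself, and with a computational assumption on which it rests.

Let a finite group $G$ act on a finite set $Z$, and consider the problem

$$(1)\qquad \min\{\mathrm{tr}(CX)\mid X \text{ positive semidefinite},\ \mathrm{tr}(A_jX)=b_j \text{ for all } j\},$$

possibly with the extra condition $X\ge0$. Here $C$ and the $A_j$ are real symmetric $G$-invariant $Z\times Z$ matrices. Let $E_1,\ldots,E_d$ be the incidence matrices of the orbits of $G$ on $Z\times Z$, let $v_1,\ldots,v_d$ be the sizes of these orbits, and write

$$(2)\qquad E_iE_j=\sum_k p_{i,j}^kE_k .$$

In (1) one may restrict $X$ to the span of the $E_i$, the *commutant*. The *regular $*$-representation* of [11] sends $E_i$ to the $d\times d$ matrix with $(k,j)$ entry $p^k_{i,j}\sqrt{v_k/v_j}$. A matrix in the commutant is positive semidefinite if and only if its image is. A complete *block-diagonalization*, as used by Gatermann and Parrilo [7], does better still: it gives blocks whose squared orders add up to $d$.

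So the size of the reduced program is governed by $d$. To write it down, however, one must know the orbits and the numbers $p_{i,j}^k$, or the blocks. In [11] it is assumed that the former can be found, and in the application this is done by running through $Z$. When $|Z|$ is not polynomially bounded in $d$, which is when the reduction gains most, the blocks have been derived separately for particular families of actions.

Our main result (Theorem 5) removes the assumption for all actions of the symmetric group. More generally, fix finite groups $\Gamma_1,\ldots,\Gamma_r$, and let

$$(3)\qquad G=\Gamma_1\wr S_{n_1}\times\cdots\times\Gamma_r\wr S_{n_r},\qquad n:=n_1+\cdots+n_r .$$

Examples are $S_n$, $S_m\times S_{n-m}$, and the automorphism group of the Hamming scheme over a fixed alphabet. Let $Z$ be any $G$-set, specified by generators of one point stabilizer for each orbit. Then the orbits on $Z\times Z$, the numbers $v_i$ and $p_{i,j}^k$, and a complete block-diagonalization can be computed exactly in time polynomial in $n$ and $d$. To obtain the reduced program, it then suffices to read $d$ entries of each of $C$ and the $A_j$.

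Summing over the orbits of triples would not give this. For $S_n$ acting on perfect matchings, $d$ is the number of partitions of $n/2$, which is $2^{O(\sqrt n)}$. Both $|Z|$ and the number of orbits on $Z^3$ are $2^{\Omega(n\log n)}$.

The proof has two parts. In Sections 2 and 3 we show that this example is essentially the worst one: every subgroup of $G$ is close to a group that permutes single coordinates and pairs of coordinates. In Section 4 we store the invariant vectors of such a group as products of small matrices, one for each coordinate. Since the union of two matchings consists of paths and circuits, any two such groups admit a common good ordering of the coordinates. This makes inner products computable, and the block-diagonalization follows in Section 5. Section 6 treats arbitrary permutation groups acting on words.

Throughout, $[n]:=\{1,\ldots,n\}$, and permutation groups are given by polynomially many generators. We freely use the standard polynomial-time algorithms for membership, orders, block systems, pointwise stabilizers, and kernels and preimages under actions [22]. If membership in a subgroup $L\le K$ can be tested in polynomial time, then generators and coset representatives for $L$ can be found in time polynomial in the degree and in $[K:L]$.

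## 2. Groups with few orbits on words

Let $K$ be a permutation group on a finite set $\Omega$. For $P\subseteq\Omega$, let $K[P]$ be the subgroup of elements that fix all points outside $P$. Let $N_a(K)$ be the number of orbits of $K$ on $[a]^\Omega$, and put $N:=N_4$. For $L\le K$ we have

$$(4)\qquad [K[P]:L[P]]\le[K:L]\quad\text{and}\quad N_a(K)\le N_a(L)\le[K:L]\,N_a(K).$$

Call a group $T$ on $\Omega$ *cellular* if $T=T_1\times\cdots\times T_s$, where $T_j=\Delta_j\wr S_{k_j}$ for some $\Delta_j\le S_{m_j}$. Here $T_j$ acts naturally on a set $W_j\subseteq\Omega$ identified with $[k_j]\times[m_j]$ and fixes all other points, and the $W_j$ are disjoint. The sets $\{i\}\times[m_j]$ are the *cells*. A permutation is *rigid* if it has the form $(i,x)\mapsto(\pi(i),x)$ on some $W_j$ and fixes all other points.

The next theorem is in the spirit of the structure theory of Babai, Beals, and Takácsi-Nagy [2] and Babai and Pyber [3]. We prove the form that we need. We use the theorem of Maróti [12] that a primitive group of degree $k$ not containing the alternating group $\mathrm{Alt}_k$ has order less than $50k^{\sqrt k}$.

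**Theorem 1.** *For each $k_0$ there are a constant $c$ and a polynomial-time algorithm that, given a group $H$ on $\Omega$, finds a cellular group $T$ such that:*

(i) *$H\cap T$ has index at most $N(H)^c$ in $H$ and in $T$;*

(ii) *$k_j\ge k_0$ and $m_j\le k_j^{3/4}$ for each $j$;*

(iii) *for each $j$, $H$ contains the rigid $\mathrm{Alt}_{k_j}$, and each element of $\Delta_j$ is induced on a cell of $W_j$ by an element of $H$.*

**Proof.** Let $f(m):=\binom{m+3}{3}$ be the number of multisets of size $m$ over $[4]$. Then $f(m+m')\le f(m)f(m')$ and $f(km)\le k^3f(m)$. For a group $K$, let $w(K)$ be the product of $f(|O|)$ over its orbits $O$ on $\Omega$. So $w(K)\le N(K)$, and $w$ does not decrease on passing to a subgroup. Let $k_1\ge k_0$ be a constant large enough for the estimates below.

We maintain a subgroup $L=M_1\times\cdots\times M_s\times K$ of $H$. Here $M_j$ has index at most $I_j:=2(m_j!)^2$ in a group $T_j$ satisfying (ii) and (iii), $K$ fixes each $W_j$ pointwise, and

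$$(5)\qquad [H:L]\le w(L)^{1/2}I_1\cdots I_s .$$

Initially $s=0$ and $K=H$. Only $K$ and the $T_j$ have to be computed.

*Passing to a kernel.* For each orbit $O$ of $K$ with $|O|>1$, choose a system of $k_O\ge2$ blocks, each of size $m_O\ge 1$, on which $K$ acts primitively. Let $K_O$ be the kernel of this action. If $[K:K_O]^2\le w(K_O)/w(K)$ for some $O$, replace $K$ by $K_O$. This preserves (5). Repeating this, we may assume that for each $O$,

$$(6)\qquad [K:K_O]^2>\frac{w(K_O)}{w(K)}\ge\frac{f(m_O)^{k_O}}{f(k_Om_O)}\ge\frac{f(m_O)^{k_O-1}}{k_O^3}.$$

As $[K:K_O]\le k_O!$, this bounds $|O|$ in terms of $k_O$. Call $O$ *large* if $k_O\ge k_1$, and let the constant $c_1$ bound the sizes of the other orbits.

If $O$ is large, the last term in (6) is at least $f(m_O)^{0.9k_O}\ge4^{0.9k_O}$. By Maróti's bound, $K/K_O$ is then alternating or symmetric of degree $k_O$.

Put two large orbits in the same *class* if they have the same kernel. The orbits in one class have the same number $k$ of blocks. As $k>6$, the actions on these blocks are equivalent. Merging corresponding blocks, we partition the union of the class into $k$ *cells*, of size $m:=\sum m_O$, that are permuted by $K$. The common kernel splits all orbits of the class at once, so the first inequality in (6) gives

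$$k^{2k}>\prod_O f(m_O)^{0.9k}\ge f(m)^{0.9k}\ge(m^3/6)^{0.9k}.$$

Hence $m<2k^{20/27}\le k^{3/4}$.

If no class has $k\ge4c_1$, we stop. Otherwise, take a class with $k$ largest, with union $W$ and cells $C_1,\ldots,C_k$. We will split off $W$.

*Finding the rigid alternating group.* The kernel of any other class acts nontrivially on $\{C_1,\ldots,C_k\}$, since proper quotients of large alternating and symmetric groups have order at most 2. Being normal, it induces at least $\mathrm{Alt}_k$. If two normal subgroups have this property, then so does their commutator subgroup, and hence so does their intersection. So the intersection $K_0$ of the kernels of all other classes induces at least $\mathrm{Alt}_k$. (If there is no other class, $K_0:=K$.)

Choose a prime $p$ with $k/4<p\le k/2$. Each $C_i$, and each orbit of $K_0$ outside $W$, has fewer than $p$ points. So if an element of $K_0$ induces a $p$-cycle on the cells, its $(p-1)!$-th power moves these $p$ cells cyclically and fixes all other points.

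Take two such powers $g,h$ whose supports meet in exactly one cell $C$. As in the argument of Bochert [4], $\tau:=ghg^{-1}h^{-1}$ is the product of the 3-cycles $(x,gx,hx)$ over $x\in C$. Its conjugates give such an element for every ordered triple of cells.

We may assume that $\tau$ maps $C_1\to C_2\to C_3\to C_1$. Put $\tau_3:=\tau$. For $i\ge4$ put $\tau_i:=\sigma_i\tau\sigma_i^{-1}$, where $\sigma_i$ is a conjugate of $\tau$ that maps $C_3$ to $C_i$ and fixes $C_1\cup C_2$ pointwise. All $\tau_i$ agree on $C_1$. Label $C_1$ by $[m]$, and carry the labels to $C_2$ by $\tau$, and from $C_2$ to $C_i$ by $\tau_i$. Since $\tau_i^3=1$, each $\tau_i$ is now the rigid 3-cycle $(1,2,i)$. So $K$ contains the rigid $\mathrm{Alt}_k$.

*Splitting off $W$.* Let $B$ be the kernel of our class. Each $b\in B$ induces permutations $b_1,\ldots,b_k\in S_m$ on the cells. Define

$$\Delta:=\{b_1\mid b\in B,\ b_2=1\}.$$

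Conjugating by $\mathrm{Alt}_k$ shows that any two distinct indices, in place of 1 and 2, give the same group.

For $b\in B$ and a rigid 3-cycle $\sigma$, the element $b':=b\sigma b^{-1}\sigma^{-1}$ of $B$ fixes all points outside the three cells of $\sigma$. So it belongs to $\Delta^k$. Moreover, $b'_{\sigma(j)}=b_{\sigma(j)}b_j^{-1}$. It follows that $b_i\in\Delta b_1$ for all $i$. So the group induced by $K$ on $W$ has order at most $k!\,m!\,|\Delta|^{k-1}$.

Next, given $i\ge3$ and $\delta\in\Delta$, take $\sigma=(1,i,2)$ and $b$ with $b_1=1$ and $b_i=\delta$. Then $b'_i=\delta$, and $b'_j=1$ for all other $j\ge3$. So $|K\cap\Delta^k|\ge|\Delta|^{k-2}$, and $M:=K\cap(\Delta\wr S_k)$ has order at least $\frac12k!\,|\Delta|^{k-2}$.

Thus $M$ has index at most $2(m!)^2$ both in $\Delta\wr S_k$ and in the group induced by $K$ on $W$. Add $M_{s+1}:=M$ and $T_{s+1}:=\Delta\wr S_k$ to the list, and replace $K$ by $K[\Omega\setminus W]$. This preserves (5), and we start again. Each replacement makes $K$ smaller, so there are polynomially many.

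*The index.* When we stop, all orbits of $K$ have size at most a constant $c_2$, by (6). Let $u$ be the number of orbits of $K$ outside the $W_j$. Since $M_j\le S_{m_j}\wr S_{k_j}$,

$$(7)\qquad N(L)\ge4^u\prod_j\binom{k_j+f(m_j)-1}{k_j}\ge4^u\prod_jI_j^4 .$$

To see the second inequality, note that $k_j$ and $f(m_j)-1$ are both at least $m_j^{4/3}$. So the binomial coefficient is at least $2^{m_j^{4/3}}$, which exceeds $I_j^4$ unless $m_j$ is below an absolute constant. In that case we use that the coefficient exceeds $k_j$, and that $k_j$ is at least the large constant chosen at the start.

By (5), (7), and (4), we get $[H:L]\le N(L)^{3/4}\le([H:L]N(H))^{3/4}$. Hence $[H:L]\le N(H)^3$ and $N(L)\le N(H)^4$. Then (7) gives $\prod_j I_j\le N(H)$ and $|K|\le(c_2!)^u\le N(H)^{O(1)}$. So the subgroup $M_1\times\cdots\times M_s$ of $H\cap T$ has index $N(H)^{O(1)}$ in $H$ and in $T$. ∎

## 3. Subgroups with few double cosets

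In Sections 3 to 5, $G$ is the group (3), with $n\ge2$. Constants and polynomial bounds may depend on $\Gamma_1,\ldots,\Gamma_r$. Put $\gamma:=\max_i|\Gamma_i|$.

Let $\Omega$ consist of $n_i$ disjoint copies of $\Gamma_i$ for each $i$. We call these copies the *sites* of *type* $i$. Then $G$ consists of the permutations of $\Omega$ that map each site onto a site of the same type by a left multiplication. In particular, an element of $G$ that fixes one point of a site fixes the site pointwise. We identify a set of sites with its union. For $G=S_n$, the sites are just the points.

For $L\le K$, let $d(K,L)$ be the number of double cosets $LgL$ in $K$. Write $V^L$ for the space of $L$-fixed vectors of a module $V$. Then, for $L'\le L$,

$$(8)\qquad d(K,L)=\sum_V(\dim V^L)^2\quad\text{and}\quad d(K,L)\le d(K,L')\le[L:L']^2d(K,L),$$

where $V$ ranges over the irreducible complex $K$-modules. Also $d(K,L)\ge|K|/|L|^2$, and $d(K,L)$ does not decrease if $K$ is enlarged.

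Call a cellular subgroup $T$ of $G$ a *matching group* if its cells partition $\Omega$ and each cell consists of one or two sites. Factors with $k_j=1$ are allowed. In $S_n$, the matching groups are the direct products of groups $S_k$ on $k$ points, groups $S_2\wr S_k$ on $2k$ points, and groups $S_k$ acting diagonally on $2k$ points.

**Theorem 2.** *Given $H\le G$, one can find in time polynomial in $n$ a matching group $T$ such that $H\cap T$ has index at most $(n\,d(G,H))^{O(1)}$ in $H$ and in $T$.*

**Proof.** The number $N(H)$ is the inner product of the permutation characters of $G$ on $G/H$ and on $[4]^\Omega$. By Cauchy–Schwarz,

$$N(H)^2\le d(G,H)\,N_{16}(G)\le d(G,H)\,(n+1)^{r16^\gamma}.$$

Apply Theorem 1, with $k_0$ large in terms of $\gamma$. It gives a cellular group $T'=\prod_jT_j$ for which both indices are polynomial in $n$ and $d(G,H)$.

Each cell is the intersection of the supports of two rigid 3-cycles in $H$, so it is a union of sites. By (iii), each element of $T'$ agrees on each cell with some element of $H$. Hence $T'\le G$. By (8), $d(G,T')$ is polynomially bounded. Moreover,

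$$(9)\qquad d(G,T')\ge\prod_jd_j,\quad\text{where } d_j:=d(G[W_j],T_j).$$

Consider a factor $T_j$ with $k$ cells, each consisting of $t\ge3$ sites. Let $C$ be one of these cells, and put $y:=|G[C]|$. Since $t\le k^{3/4}$ and $k\ge k_0$,

$$y\le\gamma^t\,t!\le(2\gamma^3k^{3/4})^{t-2}\le(k^{4/5}/3)^{t-2}.$$

Each site of $C$ has $k$ rigid copies, and $G$ can permute these copies on their own. This gives a subgroup $(S_k)^t$ of $G[W_j]$. It meets trivially the subgroup, of order $y^k$, that preserves every cell. So $|G[W_j]|\ge y^k(k!)^t$, while $|T_j|\le y^kk!$. Using $k!\ge(k/3)^k$, we obtain

$$(10)\qquad d_j\ge\frac{(k!)^{t-2}}{y^k}\ge k^{(t-2)k/5}\quad\text{and}\quad|T_j|\le k^{2(t-2)k}\le d_j^{10}.$$

Let $T$ arise from $T'$ by deleting all such factors. We regard each site outside the remaining $W_j$ as the only cell of a trivial factor. Then $T$ is a matching group, and $[T':T]\le d(G,T')^{10}$ by (9) and (10). Finally, $[H:H\cap T]\le[H:H\cap T'][T':T]$ and $[T:H\cap T]\le[T':H\cap T']$. ∎

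We also need that a matching group keeps few double cosets when it is restricted to a suitable set of sites. A set *splits* a cell if it contains part, but not all, of it.

**Theorem 3.** *Let $T$ be a matching group, and let $P$ be a set of sites that splits at most $b$ cells. Then $d(G[P],T[P])\le(\gamma n)^{2b}d(G,T)$.*

**Proof.** Let $U$ be the union of the cells meeting $P$. Then $T[P]$ is the pointwise stabilizer in $T[U]$ of at most $b$ sites, so it has index at most $(\gamma n)^b$. By (8), it suffices to show that $d(G[U],T[U])\le d(G,T)$.

A *chart* is a pair $(j,\phi)$, where $\phi$ maps $[m_j]$ into $\Omega$. Let $z$ be the set of charts with $\phi(x)=(i,\delta(x))\in W_j$ for some $i\in[k_j]$ and $\delta\in\Delta_j$. The stabilizer of $z$ in $G$ is $T$. So $TgT=Tg'T$ if and only if some element of $G$ takes the pair $(z,gz)$ to $(z,g'z)$.

The cells and their images under $g$ form a hypergraph on the sites. Equip each of its connected components with the charts of $z$, and those of $gz$, that map into it. Call two components *isomorphic* if an element of $G$ maps one onto the other, respecting both kinds of charts. Isomorphisms of components can be combined into one element of $G$. Hence $TgT=Tg'T$ if and only if $g$ and $g'$ give the same multiset of isomorphism types.

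If $g\in G[U]$, then $U$ is a union of components, and the components outside $U$ do not depend on $g$. So if $g,g'\in G[U]$ and $TgT=Tg'T$, the multisets inside $U$ agree. Then some element of $G[U]$ takes $(z,gz)$ to $(z,g'z)$, and therefore $g'\in T[U]\,g\,T[U]$. ∎

## 4. Invariant vectors as matrix products

We first recall the irreducible representations of $G$. Fix a number field $\mathbb F\subseteq\mathbb C$, closed under complex conjugation, over which all irreducible representations $\rho$ of the $\Gamma_i$ can be realized. A cyclotomic field will do, and if all $\Gamma_i$ are symmetric groups we take $\mathbb F=\mathbb Q$. For each $\rho$, fix an invariant inner product and an orthogonal basis, both defined over $\mathbb F$. Inner products are linear in the second argument.

A *colour* of type $i$ is a pair $(i,\rho)$, where $\rho$ is an irreducible representation of $\Gamma_i$. A *box* $\beta$ consists of a colour, a row number, and a column number, both in $[n]$. Its *content* $c(\beta)$ is the column number minus the row number. A *shape* is a set of boxes that forms a Young diagram in each colour. A *letter* is a pair $(\beta,y)$, where $y$ is a basis vector of the colour of $\beta$. So there are $O(n^2)$ letters. A word is *standard* if its boxes are distinct and the boxes of each prefix form a shape.

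The group $S_t$ acts on the span of the standard words of a given shape with $t$ boxes. The transposition of two consecutive positions changes only the letters in these positions, by the rule

$$(11)\qquad(\beta,y)(\beta',y')\ \mapsto\ \eta\,(\beta,y')(\beta',y)+(1+\eta)\,(\beta',y')(\beta,y).$$

Here $\eta=\eta(\beta,\beta')$ equals $1/(c(\beta')-c(\beta))$ if the boxes have the same colour, and 0 otherwise. Terms that are not standard words are omitted. This is Young's seminormal form [17] in each colour, tensored with the permutation of the vectors $y$ and induced up to $S_t$.

An invariant inner product is obtained by making the standard words orthogonal, and giving $(\beta_1,y_1)\cdots(\beta_t,y_t)$ the squared length

$$(12)\qquad\prod_i\|y_i\|^2\prod_{i<j}\bigl(1+\eta(\beta_i,\beta_j)\bigr).$$

The second product is over the pairs of boxes of equal colour of which one lies strictly above and strictly to the right of the other. For these pairs $|\eta|\le\frac12$, so (12) is positive. One checks directly that the involution (11) is self-adjoint.

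Let $P$ be a set of sites, with an ordering $\pi=(x_1,\ldots,x_t)$. Let $\lambda$ be a shape with as many boxes of each type as $P$ has sites. Consider the span of the standard words of shape $\lambda$ whose $i$th letter has the type of $x_i$, for each $i$. The group $G[P]$ acts on this span: sites are permuted by (11), and the left multiplications of $x_i$ act on $y_i$. The modules so obtained are the irreducible $G[P]$-modules, each occurring once [10, Chapter 4].

Different orderings give isometrically isomorphic modules, by the permutation of positions that turns one ordering into the other. We identify them in this way, and call the module $V_\lambda$. Thus each $v\in V_\lambda$ has, for each ordering $\pi$, a coordinate function $v_\pi$ on the words of length $t$. It is zero on the words that do not belong to the basis. The construction gives:

(13) If $\pi'$ arises from $\pi$ by exchanging two consecutive sites, then $v_{\pi'}$ arises from $v_\pi$ by applying (11).

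(14) For $g\in G[P]$, the function $(gv)_{g\pi}$ arises from $v_\pi$ by applying a linear map to each letter separately.

(15) Let $P'$ be an initial segment of $\pi$. As a $G[P']$-module, $V_\lambda$ is a direct sum of modules $V_\mu$, one for each possible choice of the letters after $P'$.

The functions $v_\pi$ may have exponentially many nonzero values, so we store them in compressed form. A *matrix product* for a function $F$ on words of length $t$ is an expression

$$(16)\qquad F(a_1\cdots a_t)=R_1(a_1)R_2(a_2)\cdots R_t(a_t),$$

where the matrices $R_1(a)$ have one row and the $R_t(a)$ have one column. Its *width* is the largest number of rows or columns that occurs. Sums of functions are obtained from direct sums of matrices. Applying a linear map to one letter does not change the width. Applying one to two consecutive letters multiplies the width by at most the number of letters.

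Let $F^{(i)}$ be $F$ written as a matrix, with rows indexed by the first $i$ letters and columns by the others. The *rank* of $F$ is the largest rank of the $F^{(i)}$. By the minimization procedure of Schützenberger [21], any matrix product for a nonzero $F$ can be *compressed*, in polynomial time, to one whose width is the rank of $F$.

We need the following details of this procedure. Going from left to right, choose prefixes whose partial products in (16) form a basis for the span of all partial products of that length. It is enough to search among the extensions of the prefixes chosen in the previous step. Choose suffixes likewise. The chosen words index a submatrix of $F^{(i)}$ that has the rank of $F^{(i)}$. So we can select prefixes forming a row basis $\mathcal R_i$ of $F^{(i)}$. The new matrix $R_i(a)$ expresses the rows $pa$, for $p\in\mathcal R_{i-1}$, in the basis $\mathcal R_i$. The last matrix is multiplied by the value of $F$ on the one word in $\mathcal R_t$. By Cramer's rule, the new entries have bit size polynomial in the rank of $F$ and the bit size of its values.

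Compression also gives inner products:

(17) From matrix products for $v_\pi$ and $v'_\pi$, where $v,v'\in V_\lambda$, one can compute $\langle v,v'\rangle$ in polynomial time.

Indeed, prefixes of different shapes give rows with disjoint supports. So a row is expressed only in basis rows of its own shape, and each row index of the compressed $R_i$ determines the shape of the first $i-1$ letters. The factor that the $i$th letter contributes to (12) depends only on that shape and on the letter. We absorb these factors into the matrices $R'_i$ for $v'_\pi$. Then $\langle v,v'\rangle=\prod_i\sum_a\overline{R_i(a)}\otimes R'_i(a)$.

Next we bound ranks by numbers of double cosets. Suppose that $v$ is fixed by $L\le G[P]$, and let $P'$ consist of the first $i$ sites of $\pi$. By (15), each column of $v_\pi^{(i)}$ belongs to $V_\mu^{L[P']}$ for some $\mu$. Hence, by (8),

$$(18)\qquad\mathrm{rank}\,v_\pi^{(i)}\le\sum_\mu\dim V_\mu^{L[P']}\le d(G[P'],L[P']).$$

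Call an ordering *narrow* for a matching group $T$ if each initial segment splits at most two cells of $T$. We can pass from one narrow ordering to another:

(19) Let $v\in V_\lambda$ be fixed by $L\le T[P]$, and let $\pi$ and $\pi'$ be orderings of $P$ that are narrow for $T$. Then $v_\pi$ can be turned into $v_{\pi'}$ by at most $n^2$ steps (13), in such a way that all functions that occur have rank at most $[T[P]:L]^2(\gamma n)^{10}d(G,T)$.

To see this, move the first site of $\pi'$ to the front, then move its second site to the second position, and so on. At any moment, each initial segment is the union of an initial segment of $\pi$, an initial segment of $\pi'$, and at most one more site. It therefore splits at most five cells. Now apply (18), (4), (8), and Theorem 3.

**Theorem 4.** *Given $H\le G$, one can list the shapes $\lambda$ with $V_\lambda^H\ne0$ and specify a basis of each $V_\lambda^H$, in time polynomial in $n$ and $d(G,H)$. If $u\in V_\lambda^H$ and $u'\in V_\lambda^{H'}$ are such basis vectors and $g\in G$, then $\langle u,gu'\rangle\in\mathbb F$ can be computed in time polynomial in $n$, $d(G,H)$, and $d(G,H')$.*

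**Proof.** Take $T$ as in Theorem 2, and compute $M:=H\cap T$. The numbers $[H:M]$, $[T:M]$, and $d(G,T)$ are polynomially bounded. We compress after every operation on a matrix product.

Let $\pi$ be an ordering of all sites in which the sites of each cell are consecutive. Let $P_t$ consist of the first $t$ sites, again ordered by $\pi$, and put $M_t:=M[P_t]$. For $t=0,\ldots,n$ we compute bases of all nonzero spaces $V_\mu^{M_t}$, where $V_\mu$ ranges over the irreducible $G[P_t]$-modules. The vectors are stored as matrix products in the ordering $\pi$. Their total number is at most $d(G[P_t],M_t)$, which is polynomially bounded by Theorem 3 and (8). So are their ranks, by (18).

For $t=0$ we take the empty word. Let $t\ge1$. By (15), appending one letter in all admissible ways to the vectors of the previous step gives bases of the spaces $V_\mu^{M_{t-1}}$. Let $v$ be one of these vectors. Its orthogonal projection onto $V_\mu^{M_t}$ is the average of $gv$ over representatives $g$ of the cosets in $M_t/M_{t-1}$. There are at most $\gamma n$ such cosets.

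For each such $g$, (14) gives $(gv)_{g\pi}$. As $g\in T$, the ordering $g\pi$ is narrow for $T$. Moreover, $gv$ is fixed by $gM_{t-1}g^{-1}$, which has index at most $\gamma n[T:M]$ in $T[P_t]$. So (19) gives $(gv)_\pi$, and we can form the average. These averages span $V_\mu^{M_t}$. We select a basis among them, using their Gram matrix and (17). For $t=n$ we obtain bases of the spaces $V_\lambda^M$.

Let $T'$, $M'$, and $\pi'$ be the corresponding objects for $H'$. Consider basis vectors $v\in V_\lambda^M$ and $v'\in V_\lambda^{M'}$, and any $g\in G$. The vector $gv'$ is fixed by $gM'g^{-1}$. By (14), we know it in the ordering $g\pi'$, which is narrow for the matching group $gT'g^{-1}$.

The cells with two sites of $T$ and of $gT'g^{-1}$ form two matchings on the set of sites. Their union consists of paths and circuits. List the sites component by component, following each path or circuit. This ordering is narrow for both groups. By (19) we can write both $v$ and $gv'$ in it, and then (17) gives $\langle v,gv'\rangle$.

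Finally, $V_\lambda^H$ is spanned by the vectors $[H:M]^{-1}\sum_hhv$, where $h$ runs through representatives of $H/M$ and $v$ through the basis of $V_\lambda^M$. We keep these vectors as formal sums. For two of them, $\langle u,gu'\rangle$ is an average of polynomially many numbers $\langle v,h^{-1}gh'v'\rangle$, so it can be computed. In particular, we can compute Gram matrices and select bases.

It remains to bound bit sizes. Each coordinate function above arises from a single word by polynomially many operations. An operation appends a letter, changes the ordering, or applies a group element or an average of at most $|G|$ group elements. Each change of ordering and each group element is a product of at most $n^2$ maps (11) and at most $n$ maps on single letters. So the matrices of all of them have a common denominator $((2n)!)^{n^2}c^n$, for a constant $c$. Their absolute column sums are $2^{O(n^2)}$ under every embedding of $\mathbb F$. Hence all coordinates have polynomial bit size, and so do the entries of the compressed products. ∎

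## 5. The block-diagonalization

Let $Z$ be the disjoint union of $G/H_1,\ldots,G/H_l$. An element of $Z$ is given by an index $a\in[l]$ and a coset representative. The orbit of $(H_a,gH_b)$ on $Z\times Z$ corresponds to the double coset $H_agH_b$. In particular, $l^2\le d$ and $d(G,H_a)\le d$ for each $a$.

**Theorem 5.** *Fix $\Gamma_1,\ldots,\Gamma_r$. There is a deterministic algorithm that, given $G$ as in (3) and generators of $H_1,\ldots,H_l$, computes the following in time polynomial in $n$ and $d$:*

(i) *a representative and the size $v_i$ of each orbit on $Z\times Z$, and the orbit of any given pair;*

(ii) *matrices $\Psi_\lambda(E_i)$ over $\mathbb F$, of orders $m_\lambda$ with $\sum_\lambda m_\lambda^2=d$, such that a real symmetric matrix $\sum_ix_iE_i$ is positive semidefinite if and only if $\sum_ix_i\Psi_\lambda(E_i)$ is Hermitian positive semidefinite for each $\lambda$;*

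(iii) *the numbers $p_{i,j}^k$, and hence the regular $*$-representation.*

*If all $\Gamma_i$ are symmetric groups, in particular if $G=S_n$, the matrices in* (ii) *are rational.*

**Proof.** By Theorem 4, we have bases of the spaces $V_\lambda^{H_a}$, and we can compute the matrices

$$\Phi_\lambda^{a,b}(g):=(\langle u,gu'\rangle)_{u,u'},$$

where $u$ and $u'$ range over the bases of $V_\lambda^{H_a}$ and $V_\lambda^{H_b}$.

(i) Let $e_a\in\mathbb CG$ be the average of the elements of $H_a$. Then $e_age_b$ is the average of the elements of $H_agH_b$. Its action on $V_\lambda$ determines $\Phi_\lambda^{a,b}(g)$, and conversely. So $g$ and $g'$ lie in the same double coset if and only if $\Phi_\lambda^{a,b}(g)=\Phi_\lambda^{a,b}(g')$ for all $\lambda$. This gives a test for two pairs to be in the same orbit.

Let $\Sigma$ be the set of elements of $G$ that are supported on at most two sites. It has $O(n^2)$ elements, generates $G$, and is closed under conjugation. For given $a$ and $b$, start a list with the identity. For each listed $g$ and each $\sigma\in\Sigma$, add $\sigma g$ to the list if its double coset is new. Since $\Sigma H_agH_b=H_a\Sigma gH_b$, the union of the double cosets found is closed under left multiplication by $\Sigma$. So all of them are found.

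Plancherel's formula, applied to $e_age_b$, gives

$$(20)\qquad\frac{|G|}{|H_agH_b|}=\sum_\lambda\dim V_\lambda\cdot\mathrm{tr}\Bigl(\Phi_\lambda^{a,a}(1)^{-1}\Phi_\lambda^{a,b}(g)\,\Phi_\lambda^{b,b}(1)^{-1}\Phi_\lambda^{a,b}(g)^*\Bigr).$$

The dimensions $\dim V_\lambda$ follow from the hook length formula [10]. So we can compute the size $|G||H_agH_b|/(|H_a||H_b|)$ of the orbit of $(H_a,gH_b)$.

(ii) For each basis vector $u$ of $V_\lambda^{H_a}$, define $\iota_u:V_\lambda\to\mathbb C^Z$ by $(\iota_uy)(gH_a):=\langle gu,y\rangle$, with value zero on the other orbits of $Z$. By Frobenius reciprocity, these maps, taken over all $a$, form a basis of $\mathcal H_\lambda:=\mathrm{Hom}_G(V_\lambda,\mathbb C^Z)$. Let $m_\lambda$ be their number. For invariant $X$, put

$$\Psi_\lambda(X):=\bigl(\mathrm{tr}(\iota_u^*X\iota_{u'})\bigr)_{u,u'}.$$

The space $\mathbb C^Z$ is the orthogonal sum of the spaces $\mathcal H_\lambda\otimes V_\lambda$. By Schur's lemma, the complex invariant matrices are precisely the operators $\bigoplus_\lambda X_\lambda\otimes I$. The matrix $\Psi_\lambda(X)$ represents the sesquilinear form of $X_\lambda$ in the basis $\iota_u$. This gives $\sum_\lambda m_\lambda^2=d$ and the criterion for positive semidefiniteness.

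Let $E_i$ belong to the orbit of $(H_a,g_iH_b)$. If $u$ and $u'$ belong to the indices $a$ and $b$, then summing over the pairs $(gH_a,g'H_b)$ in this orbit gives

$$(21)\qquad\Psi_\lambda(E_i)_{u,u'}=\sum\langle g'u',gu\rangle=v_i\,\overline{\langle u,g_iu'\rangle}.$$

All other entries are zero. So these matrices can be computed.

(iii) The matrix of $X_\lambda$ in the basis $\iota_u$ is $\Psi_\lambda(I)^{-1}\Psi_\lambda(X)$. Together these matrices give an injective algebra homomorphism on the commutant. Applying it to (2), we find the $p_{i,j}^k$ by solving linear equations. ∎

As an application, consider Lovász's bound $\vartheta$ for a graph on $Z$. It is the maximum of $\mathrm{tr}(JX)$, with $J$ the all-one matrix, over the positive semidefinite $X$ of trace 1 that vanish on the edges. The variant $\vartheta'$ also requires $X\ge0$.

**Corollary 5a.** *Let $G$ and $Z$ be given as in Theorem 5. For any $G$-invariant simple graph on $Z$, the numbers $\vartheta$ and $\vartheta'$ can be computed to within $\varepsilon$ with at most $d$ adjacency tests, in time polynomial in $n$, $d$, and $\log(1/\varepsilon)$.*

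**Proof.** Test one pair from each orbit, and restrict to $X=\sum_ix_iE_i$. Feasible points satisfy $|x_i|\le1$. Consider the matrix with entries $1/|Z|$ on the diagonal, 0 on the edges, and $1/(2|Z|^2)$ elsewhere. If its nonzero entries change by at most $1/(4|Z|^2)$, it remains nonnegative and diagonally dominant. So, within the affine space given by symmetry and the linear equations, the feasible region has a known inner ball and a known outer ball. Their radii have polynomial bit size, as $|Z|\le d|G|$. Theorem 5 gives the objective function and an exact membership test. A linear function can then be optimized to within $\varepsilon$ in polynomial time by the ellipsoid method [9, Section 4.3]. ∎

## 6. Arbitrary groups acting on words

An advantage of the regular $*$-representation is that it requires no knowledge of the irreducible representations. For actions on words, Theorem 1 lets us compute it for every group.

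**Theorem 6.** *Let $G$ be any subgroup of $S_n$, acting on $Z=[q]^n$ by permuting coordinates, where $q\ge2$. Then the data in* (i) *and* (iii) *of Theorem 5 can be computed in time polynomial in $n$ and $d$. The polynomial does not depend on $G$ or $q$.*

**Proof.** Pairs of words are words over the alphabet $\Lambda:=[q]^2$, of size $a\ge4$. So $d=N_a(G)\ge\max\{a,N(G)\}$. Apply Theorem 1 to $G$. Then $D:=d^c$ bounds both indices, and $N_a(T)\le Dd$ by (4). Order the coordinates so that each cell is consecutive, and let $P_t$ consist of the first $t$ of them. We claim:

(22) $G[P_t]$ has at most $D^3d^2$ orbits on $\Lambda^{P_t}$.

Let $P$ arise from $P_t$ by removing the points of the cell that it splits, if there is one. An orbit of $T[P]$ on $\Lambda^P$ is described by the letters outside the $W_j$ and, for each $j$, by the multiset of $\Delta_j$-orbits of the words on the cells. Extending all words by one fixed word therefore keeps distinct orbits distinct under $T$. So there are at most $N_a(T)$ of them.

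Suppose that the split cell has size $m$ and belongs to a factor with $k$ cells, so that $k\ge m$. There are at least $\binom{m+a-1}{m}\ge m(a-1)+1$ orbits of words on this cell. Hence

$$N_a(T)\ge\binom{k+m(a-1)}{k}\ge\binom{ma}{m}\ge a^m.$$

So $T[P]$ has at most $N_a(T)^2$ orbits on $\Lambda^{P_t}$. Its subgroup $(G\cap T)[P]$ has index at most $D$ and is contained in $G[P_t]$. This proves (22).

Next, for any group $K$ on a set $P$, the orbits on $\Lambda^P$ can be listed and identified in time polynomial in $|P|$ and their number. This is an instance of the ladder method of Schmalz [19], and we include the argument.

Call one letter *blank*, and let the *weight* of a word be its number of other letters. A *child* of a word arises by filling in one blank. For each weight we store orbit representatives with their stabilizers. For each child of a representative of the previous weight, we also store an element of $K$ that takes it to its own representative. With these tables up to weight $w$, any word of weight at most $w$ can be moved to its representative: blank one letter, move the result recursively, and look up the child so obtained.

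Now let $y$ have weight $w+1$, and let $y'$ arise from a representative $z$ of weight $w$ by filling in position $x'$. Consider a position $x$ with $y_x=y'_{x'}$. An element that takes $x$ to $x'$ takes $y$ to $y'$ if and only if it takes $y$, with $x$ blanked, to $z$. By the tables, we can decide whether such elements exist and find them, as a coset of the stabilizer of $z$ and $x'$. Trying all $x$ gives all elements that take $y$ to $y'$. Each orbit of weight $w+1$ contains a child of a representative, so this yields the next table.

By (22), we can thus list and identify the orbits of each $G[P_t]$ on $\Lambda^{P_t}$ in polynomial time. As $G[P_{t-1}]\le G[P_t]$, the orbit of a word on $P_t$ is determined by its last letter and the orbit of its restriction to $P_{t-1}$. So the orbit sizes can be computed by recursion on $t$.

Finally, fix a pair $(x,y)$ in the $k$th orbit on $Z\times Z$. For orbits $O,O'$ of $G[P_t]$, count the words $z\in[q]^{P_t}$ with $(x|_{P_t},z)\in O$ and $(z,y|_{P_t})\in O'$. For the same reason, the counts for $t$ follow from those for $t-1$ by trying the $q$ values of the last letter of $z$. For $t=n$, these counts are the numbers $p_{i,j}^k$. ∎

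## 7. Concluding remarks

We compare the results with earlier work. General decomposition algorithms, such as that of Murota, Kanno, Kojima, and Kojima [14], or that of Olver [15] for $S_n$, start from explicit matrices. Applied to the action on $Z$, they take time at least $|Z|$. The method of [14] can be run on the regular $*$-representation instead, but that representation must first be computed.

Block-diagonalizations that avoid running through $Z$ were known for particular actions. Schrijver [20] gave one for the Terwilliger algebra of the Hamming cube. Gijswijt [8] treated the symmetric tensor powers of a matrix $*$-algebra, which is the closest predecessor of Theorem 5. Srinivasan [23] gave a recursion for the eigenvalues of the perfect matching scheme. Brosch and Polak [6] showed how to pass from a decomposed permutation module to a quotient of it. We know of no earlier bound, polynomial in $n$ and $d$, that holds for all actions of $S_n$. Theorem 2 can be read as a quantitative counterpart of the work of Saxl [18] on multiplicity-free actions, where subsets and matchings also give the principal examples.

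Several ideas in Section 4 come from elsewhere. Bases adapted to a chain of subgroups underlie fast Fourier transforms on groups and homogeneous spaces; see Maslen and Rockmore [13]. Matrix products were used by Anschuetz, Bauer, Kiani, and Lloyd [1] to compute the blocks for $S_n$ acting on $n$ qubits, and by Bravyi, Gosset, Havlicek, and Schatzki [5] to compute characters of $S_n$. What we add is the bound (18) on the rank in terms of double cosets, together with orderings that keep this bound polynomial for any two subgroups at once. The authors of [1] ask how far their algorithms extend to other symmetries. Theorem 6 gives the multiplication of invariant operators for any group that permutes the qubits.

The exponents that our proofs give are very large, because of the constants in Theorem 1, and we have not implemented the algorithms. If the stabilizers are already matching groups, Theorem 1 is not needed, and all ranks are at most $n^{O(1)}d$. When $|Z|$ is itself polynomial in $d$, as in the crossing number programs of [11], no gain in speed is claimed.

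It remains open whether the regular $*$-representation can be computed in time polynomial in $n$ and $d$ for every action of every permutation group of degree $n$. For groups given more succinctly, this should not be expected. For distinct primes $p$ and $q$, the affine group of $\mathbb Z/pq\mathbb Z$ has four orbits on pairs, and their sizes reveal $p$ and $q$.
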